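# Quantum correlations as theory-independent limits of causal structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** A causal structure restricts observable correlations even when its unobserved nodes carry the resources of an arbitrary generalised probabilistic theory. We show that these restrictions can be exactly those of quantum theory. We construct finite networks, each with a finite list of forbidden outcomes which quantum theory can avoid, and we obtain three main results. Firstly, in any theory that avoids the forbidden outcomes, certain measurements obey the Born rule, even conditioned on anything that another observer can learn. No principle such as information causality is assumed. Secondly, the Bell correlations that these networks can relay are exactly the quantum ones, and Tsirelson's bound becomes a noise-tolerant, theory-independent inequality. This gives a game, which cannot be won with certainty, at which quantum theory beats classical theory and no theory beats quantum theory. Finally, there is a single finite test such that every theory with classical control that passes it reproduces, to arbitrary accuracy, all quantum correlations in all causal structures.

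## 1 Introduction

Quantum correlations violate Bell inequalities [1], but only up to Tsirelson's bound [2], and the causal structure of a Bell experiment does not explain this limit [3]. The usual response is to add a principle, such as information causality [4]. Many of the proposed principles are now known to admit post-quantum correlations [5, 6].

Another response is to change the causal structure. Henson, Lal and Pusey (HLP) [7] associated four sets of distributions $\mathcal C\subseteq\mathcal Q\subseteq\mathcal G\subseteq\mathcal I$ with each causal structure. These are the distributions allowed by classical theory, by quantum theory, by some generalised probabilistic theory, and by the observable conditional independences. They found that $\mathcal G$ can be smaller than $\mathcal I$, so that causal structure imposes quantitative limits on every theory. One of their motivations was to ask what is special about quantum correlations. It is therefore natural to ask whether the limits of quantum theory can themselves appear as limits on $\mathcal G$.

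Weilenmann and Colbeck [8] asked a closely related question: is there a task, in some causal structure, at which quantum theory is optimal, and can such a task identify the quantum correlations of every causal structure? Their candidate was a game based on entanglement swapping. Dmello, Ligthart and Gross [9] found a theory that wins it perfectly, however many times the swapping is repeated.

**Our contribution.** We define a family of finite networks and a test for each. The test only demands that certain outcomes never occur, and quantum theory passes it. We have three main results.

The first is a finite, device-independent analogue of Gleason's theorem. In any theory that passes the test, the outcomes of designated measurements are given by the Born rule for a positive operator. This remains true conditioned on the outcome of an observer with access to every source (Theorem 10).

Secondly, we recover quantum bounds exactly. On one network, every distribution in $\mathcal G$ satisfies
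$$\beta\le 2\sqrt2\,(1+312\,\varepsilon),$$
where $\beta$ is a Clauser–Horne–Shimony–Holt (CHSH) value and $\varepsilon$ is the probability of failing the test (Theorem 12). More generally, a Bell correlation, with any number of parties, settings and outcomes, has a finite-dimensional quantum model if and only if one of our networks can relay it while passing its test (Theorem 14).

Finally, we give one fixed test for which quantum theory is the smallest theory that passes, as far as correlations are concerned. Every theory with classical control that passes it can approximate all of $\mathcal Q$, in every causal structure (Theorem 16).

A theory that passes may still contain Popescu–Rohrlich boxes elsewhere. This is unavoidable, since no task can exclude a theory that has all the quantum correlations and more [8]. Our results show that such resources cannot make the tested measurements behave in a post-quantum way.

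**Related work.** The closest results are recent. Following a classification of theories that are stable under iterated teleportation [10], Dmello, Xu, Renou and Gross [11] characterised finite-dimensional quantum theory using a hierarchy of operational conditions. In [12], a quantum subtheory is derived from a test on a finite network, together with an information-causality bound imposed on every shared preparation of the theory. Those works identify quantum state spaces within a theory, whereas our conclusions concern correlations. What is new here is that the statistics of one finite experiment suffice, with no hierarchy of conditions and no supplementary principle. Earlier, Barnum *et al.* [13] obtained bipartite quantum correlations from no-signalling by assuming that local measurements are quantum. We derive a property of this kind from the observed data.

Several ingredients are borrowed. Rewiring copies of sources appears in HLP's treatment of the triangle, and was developed into the inflation technique [14, 15]. Distributing an error-correcting code among separated devices is a method from quantum interactive proofs [16, 17]. Operators that are non-negative on all stabiliser states are studied in [18]. The tension between strong correlations and entangled measurements underlies [8]. We also use Hardy's state [19], gate teleportation [20] and magic states [21].

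**Plan of paper.** Section 2 gives the background. In Section 3 we define the test and derive the Born rule, first in an example and then in general. Section 4 obtains Tsirelson's bound and the quantum sets of Bell scenarios. Section 5 treats arbitrary causal structures. Two lemmas are proved in Appendix A.

## 2 Generalised Bayesian networks

### 2.1 Networks and copies

We use the definitions of [7]. A *generalised DAG* (GDAG) is a directed acyclic graph with observed and unobserved nodes. A *model* for it in a causal operational-probabilistic theory [22] assigns a system to each edge leaving an unobserved node, and an operation to each node. The operation may depend on the values of the observed parents, and only observed nodes have outcomes. Composing the operations gives a probability distribution, and $\mathcal G$ is the set of distributions obtained from all such theories.

Observed variables are finite, and the Hilbert spaces defining $\mathcal Q$ are finite-dimensional. For other theories we assume neither finite dimension nor local tomography.

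A *network* is a GDAG made of parentless unobserved *sources*, childless observed *devices*, and one parentless observed *setting* for each device. All probabilities are conditioned on the settings.

As in HLP's proof for the triangle, the operations in a model can be used more than once. Take copies of the sources and devices. Feed each device input from the matching output of a copy of the matching source, use no output twice, and discard the unused outputs. This is a closed circuit of the theory, so it defines a probability distribution. The uniqueness of the deterministic effect and the product rule for disconnected circuits give two properties.

- **(P1)** The marginal on a set of devices is given by the circuit consisting of those devices and their sources, with all other outputs discarded. In particular it does not depend on the other settings.
- **(P2)** Sets of devices with no source in common are independent.

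These are the only facts about general theories that we use before Section 5.

### 2.2 Stabiliser notation

A *Pauli* is a tensor product of the matrices $1,X,Y,Z$, multiplied by $\pm1$. Note that $P^T=\pm P$. A *context* $C$ is a maximal set of commuting Paulis, and is a group containing $-1$. A *valuation* of $C$ is a homomorphism $v:C\to\{\pm1\}$ with $v(-1)=-1$. It determines the rank-one projector
$$\Pi_v=|C|^{-1}\sum_{P\in C}v(P)P$$
onto a *stabiliser state*. A *stabiliser group* $\Gamma$ is a group of commuting Paulis not containing $-1$. Its projector is $\Pi_\Gamma=|\Gamma|^{-1}\sum_{g\in\Gamma}g$.

A *stabiliser map* is a scalar multiple of a composite of Clifford gates, preparations $|0\rangle$ and projections $\langle0|$. We use the standard fact that for a non-zero stabiliser map $K$, the vector $\kappa$ defined by $\langle\kappa|i,j\rangle=\langle j|K|i\rangle$ is a multiple of a stabiliser state. This holds because Clifford gates and Pauli measurements preserve stabiliser states [23].

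On two registers of $k$ qubits, $\Phi$ denotes the projector onto $\sum_j|j,j\rangle$. This vector is fixed by $Q\otimes Q^T$ for every Pauli $Q$, and
$$\operatorname{Tr}[\Phi\,(Q\otimes R)]=2^{-k}\operatorname{Tr}(QR^T).\tag{1}$$

## 3 A network test for the Born rule

### 3.1 Definition of the test

The Fano plane has seven points and seven lines. Each line has three points, and each point is avoided by some line.

**Definition 1.** Let $k\ge1$ and $L\ge3$. Let $F$ be a simple graph on the vertices $0,\dots,L-1$ that contains the cycle $0,1,\dots,L-1,0$. The network $\mathsf N(F,k)$ has:

1. for each vertex, a *station* of seven devices, called *readers* and labelled by the points of the Fano plane;
2. for each vertex, a *data source*, which is a parent of those seven readers;
3. for each edge, a *link source*, which is a parent of the fourteen readers at its ends.

Further devices, called *users*, may be added as children of any of the sources.

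To each station we associate a *data register*, and a *link register* for each incident edge. Each register has $k$ qubits. The setting of a reader is a context on all the registers of its station, and its outcome is a valuation of that context.

The registers only serve to label settings and outcomes. Nothing is assumed about the systems that the sources emit. The GDAG itself does not depend on $k$.

Let $v_{u,j}$ be the outcome of reader $j$ at station $u$. If $P$ lies in the contexts of all seven readers, then each line $\ell$ gives a value
$$v_{u,\ell}(P)=\prod_{j\in\ell}v_{u,j}(P).$$
Fix a line $\ell_0$ and write $v_u=v_{u,\ell_0}$. We say that a station is *asked* $C$ if all its readers have the setting $C$. In that case $v_u$ is a valuation of $C$, because a line has an odd number of points. Paulis on one register are extended by the identity on the others.

**Definition 2 (The test).** The following *checks* apply whenever the values in them are defined.

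- **(C1)** At each station, $v_{u,\ell}(P)$ is the same for all lines $\ell$.
- **(C2)** On each edge $uw$, we have $v_u(Q)=v_w(Q^T)$, where $Q$ and $Q^T$ act on the two link registers of that edge.
- **(C3)** If $k\ge2$, none of the following occurs at station 1, where the subscripts refer to its first two data qubits:
$$v(Z_1)=v(Z_2)=-1;\qquad v(Z_1)=1,\ v(X_2)=-1;\qquad v(X_1)=-1,\ v(Z_2)=1.$$

The *error* $\varepsilon$ is the maximum, over the settings of the readers, of the probability that some check fails. A model *passes* if $\varepsilon=0$.

Passing is thus a condition on the support of the observed distribution. The users play no part in it.

**Example 3 (Quantum theory).** Steane's code [24] is a stabiliser isometry $V$ from one qubit to seven. For every line $\ell$ it satisfies $X^{\otimes\ell}V=VX$ and $Z^{\otimes\ell}V=VZ$, and hence also $(Y^T)^{\otimes\ell}V=VY$.

Let each link source prepare $\Phi$. Let each data source prepare any joint state of its data register and its users. Each source encodes every register qubit with $V$, and sends the $j$th share to reader $j$. A reader with setting $C$ measures the commuting observables $P^T$, for $P\in C$, and reports the results as $v_{u,j}(P)$.

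Then $v_{u,\ell}(P)$ is the result of measuring the encoded $P$, whichever line is used. Hence (C1) and (C2) hold. For (C3), prepare the first two data qubits of station 1 in Hardy's state
$$|\tau\rangle=(|00\rangle+|01\rangle+|10\rangle)/\sqrt3,$$
which is orthogonal to $|1,1\rangle$, $|0,-\rangle$ and $|-,0\rangle$.

### 3.2 Rewiring the stations

Now fix a model of $\mathsf N(F,k)$ in an arbitrary theory. By a *user event* we mean either the sure event, or the event $a|x$ that a user with setting $x$ obtains the outcome $a$.

For each station $u$ and each pair $\pm P$ of Paulis on its data register, fix a *reference context* containing $P$. For a user event $e$, define a Hermitian matrix $\sigma_e$ on the data register by
$$\operatorname{Tr}(\sigma_eP)=\mathbb E[1_e\,v_u(P)],\tag{2}$$
where $u$ is asked the reference context of $P$. Then $\operatorname{Tr}\sigma_e=\Pr(e)$. By (P1), $\sum_a\sigma_{a|x}=\sigma$, where $\sigma$ is the matrix of the sure event. So far these matrices only record expectation values. Our aim is to prove that they are positive.

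**Definition 4.** An *inflation* is specified by a finite graph $F'$ and a graph homomorphism $F'\to F$ that is injective on the edges at each vertex. At each vertex of $F'$ place a copy of the corresponding station and its data source. On each edge place a copy of the corresponding link source. The remaining reader inputs are supplied by fresh copies of link sources.

Some pairwise non-adjacent stations are *marked*, and each marked station $u$ is given a user event $e_u$. If this involves a user, we add a copy of that user. It is fed by the source copies feeding $u$ wherever it is a child of those sources, and by fresh copies of its other parents.

Since $F$ is simple, (P1) shows that one station, or two adjacent stations, have the same marginal in an inflation as in the original network. So does a marked station together with its user. Different marked stations, with their users, share no source.

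We write $e$ for the conjunction of the events $e_u$, and $\rho=\bigotimes_u\sigma_{e_u}$. Let $\eta$ be an upper bound, valid for all reader settings and each single station or edge, on the probability that $e$ occurs and a check fails there. We can always take $\eta=\varepsilon$.

The first lemma says that the value of a Pauli does not depend on its context. It uses only no-signalling and (C1).

**Lemma 5** (Proof in Appendix A)**.** *In an inflation, let $f$ be a $\pm1$-valued function of the outcomes of stations other than $u$. If $P\in C\cap C'$, then $\mathbb E[1_e\,v_u(P)f]$ changes by at most $12\eta$ when $u$ is asked $C'$ instead of $C$.*

Apply this to the inflation consisting of one marked station. It shows that if $\varepsilon=0$, then (2) holds in every context containing $P$. Now let $D$ be a context of the data register and $w$ a valuation of $D$. The indicator of the event $v_u|_D=w$ is $|D|^{-1}\sum_{P\in D}w(P)v_u(P)$. Hence, if $\varepsilon=0$ and $u$ is asked any context containing $D$,
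$$\Pr(e,\ v_u|_D=w)=\operatorname{Tr}(\sigma_e\Pi_w).\tag{3}$$

Next we consider several stations. A register is *idle* if it is the data register of an unmarked station, or a link register with no edge in $F'$. A *string* $g=(g_u)$ is a choice of one Pauli at each station. It is *matched* if, ignoring signs, it is trivial on the idle registers and acts in the same way at the two ends of each edge.

If every edge is in the state $\Phi$ and $g$ is matched, then $\bigotimes_ug_u$ acts as a Pauli $\hat g$ on the marked data registers alone. Once a context has been chosen at each station, the matched strings lying in those contexts form a group. On this group both $g\mapsto\hat g$ and
$$\chi(g)=\prod_uv_u(g_u)$$
are homomorphisms.

**Lemma 6** (Proof in Appendix A)**.** *Consider an inflation with $n$ stations, $m$ edges and $s$ marked stations. Let $g$ be matched, and ask each station $u$ a context containing $g_u$. Then*
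$$\big|\,\mathbb E[1_e\,\chi(g)]-\operatorname{Tr}(\rho\hat g)\,\big|\le\Delta:=(12n+2m+12s)\eta.$$

We have no control over unmatched strings. However, there are events whose probabilities depend only on the matched ones.

**Lemma 7.** *At each station of an inflation, let $\Gamma_u$ be a stabiliser group on the registers that are not idle, and ask a context containing it. Let $M$ be the group of matched strings in $\prod_u\Gamma_u$. Define the* herald *$h$ to be the event that $\chi(g)=1$ for all $g\in M$. Then $\Pr(e,h)$ is within $\Delta$ of*
$$\frac1{|M|}\sum_{g\in M}\operatorname{Tr}(\rho\hat g)=c\,\operatorname{Tr}\Big[(\rho\otimes\Phi^{\otimes m})\bigotimes_u\Pi_{\Gamma_u}\Big],\qquad c=\frac{\prod_u|\Gamma_u|}{|M|}.\tag{4}$$

*Proof.* In each run $\chi$ is a character of $M$, so $1_h=|M|^{-1}\sum_{g\in M}\chi(g)$. Apply Lemma 6 to each term. For the equality in (4), expand the projectors. By (1), a matched string contributes $\operatorname{Tr}(\rho\hat g)$ and an unmatched string contributes zero. ∎

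### 3.3 An example

The simplest case already shows where positivity comes from. Let $F$ be the triangle and $k=1$. Add one user, whose only source is the data source of station 0. For an event $a|x$, write
$$\sigma_{a|x}=\tfrac12(p\,1+r_1X+r_2Y+r_3Z),\qquad p=\Pr(a|x).$$
The definition only tells us that $r$ lies in the cube $[-p,p]^3$. The test confines it to the Bloch ball.

**Proposition 8.** *In every theory, $|r|\le p+156\,\varepsilon$.*

*Proof.* Unroll the triangle into a path of four stations, which are copies of stations $0,1,2,0$. Mark both ends with the event $a|x$. Every station then has two registers that are not idle.

At the first three stations take $\Gamma_u=\{1,XX,-YY,ZZ\}$, the stabiliser group of $\Phi$. At the last take $\{1,-XX,-YY,-ZZ\}$, that of the singlet. There are four matched strings, with $\hat g=1,-XX,-YY,-ZZ$. Hence (4) equals $(p^2-|r|^2)/4$. Also $\Delta=(48+6+24)\eta=78\eta$.

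The checks at any one station or edge miss at least one end of the path. By (P2), the user at that end is independent of the checked readers and the other user. We may therefore take $\eta=p\varepsilon$. Since $\Pr(e,h)\ge0$, Lemma 7 gives
$$|r|^2\le p^2+312\,p\varepsilon\le(p+156\,\varepsilon)^2.\qquad∎$$

In words, stations that pass the test can be rewired to project two independent copies of $\sigma_{a|x}$ onto the singlet. Outside the Bloch ball, this would succeed with negative probability. The rewired experiment need not be performed, since it is enough that the theory assigns probabilities to it.

### 3.4 The Born rule: general case

For more qubits we need longer computations. These are provided by longer paths.

**Lemma 9.** *Suppose $\varepsilon=0$. Let each of $\rho_1,\dots,\rho_s$ be a matrix $\sigma_e$ of some station, or its partial trace over some qubits, with repetitions allowed. Let $K_1,\dots,K_s$ be stabiliser maps, and put*
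$$B_0=1,\qquad B_t=K_t(B_{t-1}\otimes\rho_t)K_t^\dagger.$$
*If each $B_t$ acts on at most $k$ qubits, and $B_0$ and $B_s$ are scalars, then $B_s\ge0$.*

*Proof.* We may assume that no $K_t$ is zero. Unroll the cycle in $F$ into a path containing pairwise non-adjacent copies of the $s$ required stations, in order. Let the path begin at the first of these and end at the last, and mark them with the required events.

At the $t$th marked station let $\Gamma_u$ be the stabiliser group of the vector $\kappa$ associated with $K_t$. Its inputs are placed in the left link register and the data register, and its outputs in the right link register. At an unmarked station do the same for the identity map from left to right. The groups act trivially on any qubits that are not needed, so these are traced out in (4).

For every input vector $\xi$ we have $(\langle\kappa|\otimes1)\big(|\xi\rangle\otimes\sum_j|j,j\rangle\big)=K|\xi\rangle$. Contracting from left to right therefore shows that (4) is a positive multiple of $B_s$. By Lemma 7 it is a probability. ∎

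**Theorem 10.** *Suppose that a model of $\mathsf N(F,k)$, in any causal operational-probabilistic theory, passes the test. Then for every station and every user event $e$, the Born rule (3) holds and $\sigma_e$ is positive semidefinite.*

*Proof.* Only positivity remains to be shown.

*One qubit.* Let $\rho$ be one of the matrices allowed in Lemma 9, and let $K$ be a stabiliser map from its qubits to one qubit. The singlet $\psi^-$ satisfies $\langle\psi^-|B\otimes B|\psi^-\rangle=\det B$. Taking $\rho_1=\rho_2=\rho$, $K_1=K$ and $K_2=\langle\psi^-|(1\otimes K)$, we find
$$\det(K\rho K^\dagger)\ge0.\tag{5}$$
If $k=1$, then $\sigma_e$ has non-negative determinant and trace, and we are done. From now on let $k\ge2$.

*Hardy's state.* Let $\mu$ be the matrix $\sigma$ of station 1, reduced to its first two qubits. Let $\phi$ be any of $|1,1\rangle$, $|0,-\rangle$, $|-,0\rangle$. By (C3) and (3), $\langle\phi|\mu|\phi\rangle=0$.

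Choose a Clifford gate $U$ with $U\phi=|00\rangle$. For each two-bit string $z\ne00$, the map $|0\rangle\langle00|+|1\rangle\langle z|$ is a stabiliser map: use CNOT gates to take $z$ to $10$, and then apply $\langle0|$ to the second qubit. Composing it with $U$ and applying (5) gives
$$-\big|\langle z|U\mu U^\dagger|00\rangle\big|^2\ge0.$$
Hence $\mu\phi=0$. The three vectors $\phi$ are linearly independent, and $\mu$ is Hermitian with unit trace. Therefore
$$\mu=|\tau\rangle\langle\tau|.\tag{6}$$

*A universal set of gates.* Apply $\langle0|+i\langle1|$ to the second qubit of $\tau$, and a Hadamard gate to the first. The result is proportional to $(2+i)|0\rangle+i|1\rangle$. The complex conjugate map, followed by $X$, gives $-i|0\rangle+(2-i)|1\rangle$.

The stabiliser map $|0\rangle\langle00|+|1\rangle\langle11|$, applied to a qubit and an ancilla $\alpha_0|0\rangle+\alpha_1|1\rangle$, acts on the qubit as $\operatorname{diag}(\alpha_0,\alpha_1)$. Thus two steps of Lemma 9, each consuming a copy of $\mu$, can apply to any chosen qubit a non-zero multiple of
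$$R=\operatorname{diag}(1-2i,\ 1+2i)/\sqrt5.$$
The ratio of these entries is $(-3+4i)/5$. This is not a root of unity, since the only roots of unity in $\mathbb Q(i)$ are $\pm1$ and $\pm i$. So, up to phase, the powers of $R$ are dense among the rotations about the $z$ axis. These rotations, the Hadamard gate and CNOT generate all unitaries up to phase [23]. A Clifford gate can also be applied in one step, by projecting the copy of $\mu$ onto $|00\rangle$.

*Conclusion.* Start with $B_1=\sigma_e$, apply any product $U$ of these gates, and finish by projecting all qubits onto $|0\rangle$. Lemma 9 gives $\langle0\cdots0|U\sigma_eU^\dagger|0\cdots0\rangle\ge0$. Such $U$ are dense up to phase, so $\sigma_e\ge0$. ∎

The conclusion is stable under noise: for fixed $F$, $k$ and $\gamma>0$, a small enough $\varepsilon$ forces $\sigma_e\ge-\gamma1$ in every theory. Otherwise we could take a sequence of counterexamples with $\varepsilon\to0$, along which the bounded matrices $\sigma_e$ and $\mu$ converge. By Lemmas 5 and 7, the three zeros of $\mu$ and every inequality of Lemma 9 hold for the limits. The proof above then makes the limit of $\sigma_e$ positive, which is a contradiction.

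**Corollary 11.** *If the test is passed and the matrix $\sigma$ of a station has rank one, then the values of its data Paulis are independent of any user, even one that is a child of every source.*

*Proof.* We have $0\le\sigma_{a|x}\le\sigma$, and so $\sigma_{a|x}=\Pr(a|x)\,\sigma$. Now use (3). ∎

For example, take $k=1$ and add the check $v_0(Z)=1$ on the data qubit of station 0. Then $\sigma=|0\rangle\langle0|$, so $v_0(X)$ is exactly uniform and exactly secret in every theory. Chained Bell inequalities give such a conclusion in the limit of infinitely many settings [25]. Here the experiment is finite.

## 4 Beyond no-signalling: quantum bounds on correlations

### 4.1 Tsirelson's bound

Return to the network of Section 3.3, with $x\in\{0,1\}$ and $a=\pm1$. Let station 0 act as the second party in a CHSH experiment. For $y=0$ it is asked the reference context of the data Pauli $Z$, and $b=v_0(Z)$. For $y=1$ we use $X$ instead. Put
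$$\beta=\sum_{x,y}(-1)^{xy}\,\mathbb E[ab\,|\,x,y].$$
Note that the two parties share a source, and that this source is arbitrary.

**Theorem 12.** *For this GDAG, every distribution in $\mathcal G$ satisfies*
$$\beta\le2\sqrt2\,(1+312\,\varepsilon).\tag{7}$$
*Every distribution in $\mathcal C$ has $\beta\le2$. With $\varepsilon=0$, the value $\beta=2\sqrt2$ is attained in $\mathcal Q$ and the value $\beta=4$ is attained in $\mathcal I$.*

*Proof.* Let $r^{a|x}$ be the vector associated with $\sigma_{a|x}$. By (2) and Proposition 8,
$$\beta=\sum_{x,a}a\big(r_3^{a|x}+(-1)^xr_1^{a|x}\big)\le\sqrt2\sum_{x,a}|r^{a|x}|\le\sqrt2\,(2+624\,\varepsilon).$$
The classical bound is the CHSH inequality. The quantum value follows from Example 3, with the user maximally entangled with the data qubit.

For $\mathcal I$, use the formulae of Example 3 with the other data qubits in the state $|0\rangle$. Replace the joint state of the user and the data qubit of station 0 by the non-positive matrix
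$$\tfrac14\big[1\otimes1+Z\otimes(Z+X)+X\otimes(Z-X)\big],$$
and let the user measure $Z$ or $X$. Then $\sigma_{a|x}=\frac14(1+aZ+a(-1)^xX)$, so $\beta=4$.

For given outcomes of all the readers, the rest of the circuit is a stabiliser map from this data qubit to $\mathbb C$. It is therefore a multiple of $\langle\phi|$ for a Pauli eigenstate $\phi$. Since $\langle\phi|\sigma_{a|x}|\phi\rangle\ge0$, all the probabilities are non-negative. Since $\sigma$ is maximally mixed, the readers have the same marginal as in a quantum model from Example 3, and $\varepsilon=0$. Finally, the proof of the $d$-separation theorem in [7] uses only the normalisation and factorisation of circuits, and not the positivity of individual sources. So this distribution lies in $\mathcal I$. ∎

**Corollary 13.** *There is a finite game on this network, with rational question probabilities, whose optimal winning probabilities satisfy*
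$$\omega_{\mathcal C}\le1-\frac\delta4\ <\ \omega_{\mathcal Q}=\omega_{\mathcal G}=1-\delta\sin^2\frac\pi8\ <\ \omega_{\mathcal I}=1$$
*for a rational $\delta>0$. Every strategy attaining $\omega_{\mathcal G}$, in any theory, has $\varepsilon=0$ and $\beta=2\sqrt2$.*

*Proof.* Let $W$ be the number of joint settings of the readers, and let $\delta=1/(112W)$. With probability $1-\delta$ the referee chooses these settings uniformly and applies the checks. Otherwise the referee plays the CHSH game, with winning condition $ab=(-1)^{xy}$. By (7), the winning probability is at most
$$(1-\delta)\Big(1-\frac\varepsilon W\Big)+\delta\Big(\frac12+\frac\beta8\Big)\le1-\delta\sin^2\frac\pi8-\varepsilon\Big(\frac{1-\delta}W-78\sqrt2\,\delta\Big).$$
The last bracket is positive, because $(1-\delta)/W\ge111\delta$ and $78\sqrt2<111$. The remaining claims follow from Theorem 12. ∎

### 4.2 The quantum set of a Bell scenario

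Fix a Bell scenario with $N\ge2$ parties, labelled $0,\dots,N-1$. Let $\mathcal Q_d$ be the set of correlations
$$p(\mathbf a|\mathbf x)=\langle\psi|\bigotimes_tE^t_{a_t|x_t}|\psi\rangle,$$
where the $E^t_{\cdot|x}$ are POVMs and the unit vector $\psi$ is a sum of at most $d$ product vectors. The union of these sets is the set of all finite-dimensional quantum correlations.

Let $F$ be the cycle of length $2N$. Add $N$ users to $\mathsf N(F,k)$, with user $t$ fed only by the data source of station $2t$. If we ignore station $2N-1$, what remains is an inflation: a path with its even stations marked.

At each station of this path, let $\Gamma_u$ be the stabiliser group of $\sum_j|j,\dots,j\rangle$ on the two or three registers that are not idle. Ask contexts containing these groups, and let $h$ be the herald of Lemma 7. This is now an observable event of the original network. When $\Pr(h)>0$, we call $\Pr(\mathbf a|\mathbf x,h)$ the *relayed correlation*. For $N=2$ this is entanglement swapping.

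**Theorem 14.** *The following are equivalent:*

1. *$p\in\mathcal Q_{2^k}$;*
2. *$p$ is relayed by a quantum model that passes the test;*
3. *$p$ is relayed by a model, in some causal operational-probabilistic theory, that passes the test.*

*Proof.* Let $|\Omega\rangle=\sum_j|j\rangle^{\otimes N}$ on the marked data registers. In any model that passes, contracting the links in (4) gives
$$\Pr(\mathbf a,h\,|\,\mathbf x)=c'\,\langle\Omega|\bigotimes_t\sigma^t_{a_t|x_t}|\Omega\rangle,\tag{8}$$
where $c'>0$ depends only on $N$ and $k$.

(1 ⇒ 2.) Write $\psi=\sum_j\bigotimes_t\phi^t_j$, with $2^k$ terms, some of which may be zero. In Example 3, let the data source of station $2t$ prepare the normalisation of $\sum_j|j\rangle\otimes\phi_j^t$, and let user $t$ measure $E^t$. Projecting the data registers onto $\Omega$ leaves a non-zero multiple of $\psi$. So (8) is a positive multiple of $p$.

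(2 ⇒ 3.) This is immediate.

(3 ⇒ 1.) By Theorem 10 the matrices $\sigma^t_{a|x}$ are positive, and their sum over $a$ is a matrix $\sigma^t$ that does not depend on $x$. As in [26], we can therefore write
$$\sigma^t_{a|x}=\sqrt{\sigma^t}\,E^t_{a|x}\sqrt{\sigma^t}$$
for POVMs $E^t_{\cdot|x}$, by inverting $\sqrt{\sigma^t}$ on its support and choosing any POVM on its kernel. Let $\psi$ be the normalisation of $\bigotimes_t\sqrt{\sigma^t}\,|\Omega\rangle$, which is non-zero because $\Pr(h)>0$. It is a sum of $2^k$ product vectors, and (8) shows that it gives $p$. ∎

**Corollary 15.** *For two parties with binary settings and outcomes, and $k=5$, the correlations relayed by models that pass the test form exactly the quantum set.*

*Proof.* Every quantum correlation in this scenario is a mixture of correlations from pure two-qubit states [27]. The correlations lie in an affine space of dimension eight, so nine terms suffice by Carathéodory's theorem. A direct sum of these realisations lies in $\mathcal Q_{18}\subseteq\mathcal Q_{32}$. ∎

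In particular, this one test excludes every almost-quantum correlation [5] of the scenario that is not quantum.

### 4.3 Why one source is not enough

In a Bell scenario, with any number of additional parties, the theory-independent set is the no-signalling polytope. Forbidding outcomes selects a face of it, and marginalising and conditioning then give another polytope. So Corollary 15 has no analogue there. Neither does the irrational optimum in Corollary 13.

Exact secrecy also fails, by an argument closely related to the theorem of [28]. Suppose that $p$ arises from a vector $\psi$ and projectors $\Pi_{\mathbf a|\mathbf x}$. Let $\Pi$ be the projector of an event with probability $\lambda\in(0,1)$, and put
$$q(\mathbf a|\mathbf x)=\operatorname{Re}\langle\psi|(\Pi-\lambda)\Pi_{\mathbf a|\mathbf x}|\psi\rangle.$$
This obeys the no-signalling equations, sums to zero, and vanishes wherever $p$ does. Hence $p$ is an equal mixture of the no-signalling boxes $p\pm tq$, for small $t>0$. The event has weight $\lambda-\lambda^2\ne0$ under $q$, so an adversary who knows the sign has information about it.

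## 5 The smallest theory that passes

So far we have shown that tested stations cannot do more than quantum theory allows. We now show that they can do everything it allows. A path carries only $k$ qubits at a time, so we replace the cycle by the complete graph $K_5$, whose inflations contain circuits of any width.

We say that a theory has *classical control* if operations can be chosen according to earlier outcomes, outcomes can be coarse-grained, and finite classical records can be sent along unobserved edges. These are standard features of the framework [7, 22]. Let $\mathsf T(G)$ be the set of distributions that a theory $\mathsf T$ generates on a GDAG $G$.

**Theorem 16.** *Let $\mathsf T$ be a causal operational-probabilistic theory with classical control. If some model of $\mathsf N(K_5,2)$ in $\mathsf T$ passes the test, then $\mathcal Q(G)\subseteq\overline{\mathsf T(G)}$ for every GDAG $G$. Consequently*
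$$\overline{\mathcal Q(G)}=\bigcap_{\mathsf T}\overline{\mathsf T(G)},$$
*where the intersection is over all such theories that pass this one test.*

*Proof.* The second statement follows from the first, since quantum theory passes. We prove the first in three steps.

*Reduction to simple circuits.* Call a quantum circuit *simple* if it has a fixed layout of preparations of $\tau$, two-qubit Clifford gates and destructive $Z$ measurements. The choice of each gate may depend on earlier outcomes and on classical inputs.

Measuring one qubit of $\tau$ leaves $|0\rangle$ or $|+\rangle$, so simple circuits can prepare $|0\rangle$. By the proof of Theorem 10, they can prepare a state arbitrarily close to $(|0\rangle+e^{i\pi/4}|1\rangle)/\sqrt2$, with a non-zero probability of announced success. Making many attempts and swapping out a successful one makes failure arbitrarily unlikely. These states, with adaptive Clifford gates and measurements, are universal for quantum computation [21].

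Hence simple circuits approximate every finite family of quantum instruments on qubits in the diamond norm. Every finite-dimensional system embeds in qubits, and discarding is measuring and ignoring the result. It therefore suffices to reproduce exactly a quantum model of $G$ in which every node runs a simple circuit. Join these into one circuit, in which every qubit is eventually measured.

*Fixed gates.* First suppose that all the gates are chosen in advance. We turn the circuit into an inflation. Each preparation becomes a copy of station 1, marked with the sure event. Each gate or measurement becomes an unmarked station of any type. An element has at most four wires, and we assign them to distinct edges of $K_5$ at its station. Each wire uses the first qubit of its link register.

Suppose that a wire leaves a station of type $a$ along the edge $ab$, and must enter a station of type $d$ along $cd$. Choose vertices $x\notin\{a,b,c\}$ and $y\notin\{b,x,c,d\}$. The walk $a,b,x,y,c,d$ never backtracks. Inserting identity gates of types $b,x,y,c$ on each wire therefore gives an inflation.

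Ask a station that represents a gate $U$ a context containing the commuting Paulis
$$(U^\dagger QU)_{\rm in}\otimes(Q^T)_{\rm out},\tag{9}$$
where $Q$ ranges over the Paulis on its outgoing wires. Treat a preparation as the identity gate from its data register to its two wires. Ask a measurement station a context containing $Z$ on its incoming wire.

For measurement $j$, propagate this $Z$ backwards through the circuit. This selects an element of (9) at each station in its past, and we take the identity at all other stations. The result is a matched string $g^{(j)}$ with $\hat g^{(j)}=S^\dagger Z_jS$, where $S$ is the product of all the gates. Define the outcome of the measurement to be $m_j=\chi(g^{(j)})$.

By (6), $\rho$ is a tensor power of $|\tau\rangle\langle\tau|$. For every set $J$ of measurements, Lemma 6 applied to $\prod_{j\in J}g^{(j)}$ gives
$$\mathbb E\Big[\prod_{j\in J}m_j\Big]=\operatorname{Tr}\Big[\rho\,S^\dagger\Big(\prod_{j\in J}Z_j\Big)S\Big].$$
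These moments determine the joint distribution of the $m_j$, which is therefore the quantum one.

*Causal structure and adaptivity.* Let each node of $G$ operate the stations of its own circuit, in circuit order, and prepare their data sources and any fresh link sources they need. The identity stations and link sources on a wire belong to the node at which the wire starts.

If a wire crosses an unobserved edge of $G$, send along that edge the seven systems of its last link source that are meant for the receiving station. Send also a classical record of the gates and reader outcomes known to the sender. The value $m_j$ depends only on stations joined to measurement $j$ by a directed path of wires. So the node performing that measurement can compute $m_j$. It then chooses its later gates, and its observed value if it has one, exactly as the quantum node does. This defines a model of $G$ in $\mathsf T$.

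A complete list of values $m_j$ fixes all the observed values and all the gates. In both $\mathsf T$ and quantum theory, the probability of the list equals its probability in the circuit with those gates chosen in advance. By the previous step, the two probabilities agree. ∎

## 6 Conclusions

We have shown that the theory-independent limits introduced by HLP can be exactly the limits of quantum theory. The Bloch ball and Tsirelson's bound follow from parity constraints in a finite network. Three further zeros give the Born rule on any number of qubits, and with it the quantum set of every Bell scenario. The Pauli group enters through the design of the test, but no assumption is made about the systems tested.

The same zeros force a theory to contain all quantum correlations, up to closure. This answers the question of Weilenmann and Colbeck, subject to their observation that larger theories cannot be excluded.

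Several problems remain. Our networks are large, and we have not tried to economise on readers or settings, so an experiment would need a much smaller test. Theorem 16 assumes $\varepsilon=0$, and it would be interesting to know whether fault tolerance gives a positive threshold. In Theorem 14 the alphabets grow with the dimension to be relayed. We do not know whether a single finite test can characterise the commuting-operator correlations of an arbitrary Bell scenario. Finally, our equalities concern marginals of distributions with a prescribed support. We leave open whether any GDAG has $\mathcal C\subsetneq\mathcal Q=\mathcal G$ outright.

## A Proofs of the rewiring lemmas

Both proofs use the following observation. If two $\pm1$-valued variables agree whenever the checks at one given station or edge hold, then exchanging them inside $\mathbb E[1_e\,\cdot\,]$ changes the expectation by at most $2\eta$.

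*Proof of Lemma 5.* Change the settings of the three readers on $\ell_0$ from $C$ to $C'$, one at a time. Throughout this process $P$ lies in the contexts of all seven readers, so (C1) applies.

To change reader $j$, choose a line $\ell$ that avoids $j$. Replace $v_{u,\ell_0}(P)$ by $v_{u,\ell}(P)$, at a cost of $2\eta$. The expectation no longer involves the outcome of reader $j$, so by (P1) we can change its setting at no cost. Then restore $v_{u,\ell_0}(P)$, at a further cost of $2\eta$.

The three changes cost $12\eta$ in total. The outcomes of the other four readers do not appear in $v_{u,\ell_0}(P)$, so their settings can then be changed at no cost. ∎

*Proof of Lemma 6.* Since $g$ is matched, we can write
$$g_u=P_u\otimes\bigotimes_{w\sim u}Q_{uw},\qquad Q_{wu}=Q_{uw}^T,$$
where $w$ ranges over the neighbours of $u$ in $F'$, and any remaining sign is absorbed into the data Pauli $P_u$. At an unmarked station, $P_u=\pm1$. The operator $\hat g$ is the tensor product of the $P_u$ at the marked stations, multiplied by these signs.

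First move each station, one at a time, to a context that contains $P_u$ and each $Q_{uw}$ separately. This context still contains $g_u$, so by Lemma 5 the total cost is $12n\eta$. Since $v_u$ is a valuation, we now have
$$\chi(g)=\prod_uv_u(P_u)\prod_{\text{edges }uw}v_u(Q_{uw})\,v_w(Q_{uw}^T).$$
By (C2), each edge factor can be replaced by 1, at a total cost of $2m\eta$. At an unmarked station, $v_u(P_u)$ is just the sign $P_u$.

Next move each marked station to the reference context of $P_u$. By Lemma 5 this costs $12s\eta$. The marked stations, each with its user, share no source. Hence the remaining expectation factorises by (P2). By (P1) and (2), the factor at $u$ is $\operatorname{Tr}(\sigma_{e_u}P_u)$. The product of these factors and the signs is $\operatorname{Tr}(\rho\hat g)$. ∎
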